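# Optimal Estimation of Camera Locations in Multiview Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately camera locations can be estimated when the orientations are known, the scene points are unknown, and the images carry uniform noise of level $\sigma$ and a proportion $\epsilon$ of outliers. Suppose that each point is seen by $k$ cameras and that each camera sees about $D$ points. We construct a polynomial-time estimator whose error is of order $\sigma(\epsilon+1/D+1/\sqrt{kD})$, under a spectral condition that can be checked on the contaminated data. A local minimax bound shows that this rate is optimal for generic cameras. The classical estimators for this model do not attain it. For short tracks in general position, $L_\infty$-minimization and its $L_1$-penalized version converge at the rate $\sigma D^{-1/4}$, and outliers can force an error of order $\sigma\epsilon^{1/4}$ on the latter and on exact consensus maximization. Our estimator rounds each measurement to a grid anchored at an independent prediction. This removes most of the variance and creates no bias.

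**Keywords** Structure from motion · Robust estimation · Minimax rate · Incidental parameters

## 1 Introduction

This paper deals with structure from motion when the camera orientations are known. The task is to recover camera centres and 3D points from matched image points, some of which are wrong. The sublevel sets of the largest reprojection error are convex, and this has made $L_\infty$-minimization a standard tool [8, 10]. Several procedures adapt it to outliers [4, 12, 21].

Dalalyan and Keriven [4] gave these methods a statistical foundation. They modelled the noise as uniform and the outliers as sparse, and showed that the maximum a posteriori estimator solves one linear program (LP). Their error bounds treat the noise as a bounded perturbation, and so show no gain from averaging. The bounds also require conditions on the unknown scene, and the authors asked for verifiable ones. Two basic questions remained: what accuracy is possible in this model, and do the $L_\infty$ methods reach it?

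There is a good reason to expect that they do. Under uniform noise, $L_\infty$ fitting is maximum likelihood. With known cameras, it locates a point seen $k$ times with an error of order $\sigma/k$ [19], which is better than least squares. One might therefore hope to locate a camera that sees $D$ points with an error of order $\sigma/D$. But every new point brings three new unknowns, and tracks are short. In the four datasets of [4], the average of $k$ lies between 3 and 6, while that of $D$ lies between about 370 and 3,500.

We show that the optimal error for the cameras is of order

$$\sigma\tau,\qquad \tau=\epsilon+\frac1D+\frac1{\sqrt{kD}}. \tag{1}$$

Theorem 1 attains this rate in polynomial time. Theorem 2 gives a lower bound around every scene, which matches it under two mild provisos. Theorem 3 shows that the classical estimators obey a fourth-root law instead. The reason is that a free 3D point can absorb three tight constraints, so a track restricts the cameras only if four of its errors are close to $\pm\sigma$ at once.

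The paper is organized as follows. Section 2 describes the geometry and Section 3 recalls the classical estimators. Section 4 presents the model and the new procedure. The main results are stated in Section 5 and compared with earlier work in Section 6. Section 7 concludes, and Section 8 contains the proofs.

## 2 Translation estimation and triangulation

Consider $m\ge3$ calibrated cameras $\mathbf R_i[\mathbf I\,|-\mathbf t_i]$. The rotation $\mathbf R_i$ is known and has rows $\mathbf r_{i1},\mathbf r_{i2},\mathbf r_{i3}$. The vector of centres $\mathbf t=(\mathbf t_i)\in\mathbb R^{3m}$ is unknown. So are the points $\mathbf X_1,\dots,\mathbf X_n$, and we call $\boldsymbol\theta=(\mathbf t,\mathbf X)$ a *scene*. Point $j$ is seen by a set $I_j$ of $k\ge2$ cameras. No camera sees more than $D$ points, so $nk\le mD$.

A *measurement* is one image coordinate, indexed by $p=(i,j,\ell)$ with $i\in I_j$ and $\ell\in\{1,2\}$. The $2k$ measurements of point $j$ form the *track* $T_j$. The depth and the projection are

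$$z_p=\mathbf r_{i3}^\top(\mathbf X_j-\mathbf t_i),\qquad \pi_p=\mathbf r_{i\ell}^\top(\mathbf X_j-\mathbf t_i)/z_p .$$

Setting $\mathbf a_p(u)=\mathbf r_{i\ell}-u\,\mathbf r_{i3}$, we have

$$\mathbf a_p(u)^\top(\mathbf X_j-\mathbf t_i)=z_p(\pi_p-u). \tag{2}$$

The points can be eliminated by the usual multilinear constraints [9]. A *quadruple* $Q$ is a set of four measurements of one track. For $\mathbf u\in\mathbb R^Q$, define $\mathbf h_Q(\mathbf u)\in\mathbb R^{3m}$ by the $4\times4$ determinant

$$\mathbf h_Q(\mathbf u)^\top\mathbf t=\det\big[\,\mathbf a_p(u_p)^\top,\ \ \mathbf a_p(u_p)^\top\mathbf t_{i(p)}\,\big]_{p\in Q}.$$

This vector is affine in each $u_p$ and is supported on the cameras of $Q$. Let $d_{Q,p}(\mathbf u)$ be the cofactors of the last column. Since $\sum_p d_{Q,p}\mathbf a_p=\mathbf 0$, the vector $\mathbf h_Q$ is orthogonal to global translations. By (2), every scene with nonzero depths satisfies

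$$\mathbf h_Q(\mathbf u)^\top\mathbf t=\sum_{p\in Q}d_{Q,p}(\mathbf u)\,z_p\,(u_p-\pi_p). \tag{3}$$

*Remark 1 (Identifiability)* Images determine a scene only up to translation and scale. We call $\mathbf t$ *centred* if $\sum_i\mathbf t_i=\mathbf 0$, and we take the true vector $\mathbf t^*$ to be centred with $\|\mathbf t^*\|^2=m$. The loss $\mathcal L(\mathbf t,\mathbf t')$ is the sine of the angle between the centred versions of $\mathbf t$ and $\mathbf t'$, and equals 1 if one of them vanishes. It satisfies the triangle inequality. Moreover,

$$\mathcal L(\mathbf t,\mathbf t^*)^2=\min_{\alpha\in\mathbb R,\ \mathbf b\in\mathbb R^3}\ \frac1m\sum_i\|\alpha\mathbf t_i+\mathbf b-\mathbf t_i^*\|^2$$

is the mean squared error per camera after alignment.

## 3 Estimation by fitting the whole scene

Let $x_p$ be the observed coordinates. We consider three classical estimators.

The *$L_\infty$ estimator* [8, 10] minimizes $\max_p|x_p-\pi_p|$ over scenes with positive depths.

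The *penalized estimator* of [4] solves

$$\min_{\boldsymbol\theta}\ \sum_p\omega_p\quad\text{s.t.}\quad z_p\ge1\ \ \forall p,\qquad\text{where }\ \omega_p=z_p\big(|x_p-\pi_p|-\sigma\big)_+ . \tag{4}$$

By (2), this is an LP. The two-step procedure of [4] then applies the $L_\infty$ estimator to the measurements with $\omega_p=0$.

A *maximum consensus estimator* minimizes the number of rejected measurements, that is, those with $z_p\le0$ or $|x_p-\pi_p|>\sigma$. Consensus maximization is NP-hard in general [3]. It is the ideal that outlier removal procedures approximate.

## 4 Robust estimation by rounding and trimming

### 4.1 The statistical model

Let $\mu_p$ and $z_p^*$ be the projections and depths of the true scene $\boldsymbol\theta^*$. As in [4], the inliers satisfy

$$x_p=\mu_p+\xi_p,\qquad \xi_p\ \text{independent and uniform on }[-\sigma,\sigma].$$

The positions and values of the outliers are arbitrary, except that they do not depend on the noise of the inliers. They may depend on the scene and may be mutually consistent.

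Let $o_i$ be the number of outliers in camera $i$, and $o^j$ the number in track $j$. The outliers are *$\epsilon$-sparse* if

$$o_i+\frac1k\sum_{j:\,i\in I_j}o^j\le\epsilon D\qquad\text{for every camera } i. \tag{5}$$

Entire tracks may thus be wrong. We fix a constant $\kappa\ge1$ that bounds the field of view and the range of depths.

**Assumption A:** For all $i$ and $p$, we have $\|\mathbf t_i^*\|\le\kappa$, $\ \kappa^{-1}\le z_p^*\le\kappa$, $\ |\mu_p|\le\kappa$ and $|x_p|\le2\kappa$.

From now on, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide such constants.

### 4.2 Rounding to an anchored grid

Let $b$ be a guess of $\mu$, which we call an *anchor*. Given an observation $x$, let $y$ be the point of the grid $b+2\sigma\mathbb Z$ closest to $x$, and set

$$\nu=(y-b)(x-y). \tag{6}$$

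**Lemma 1** *Let $x$ be uniform on $[\mu-\sigma,\mu+\sigma]$, with $|\mu|,|b|\le2\kappa$ and $\sigma\le1$. For every polynomial $g$ of degree at most two,*

$$\mathbb E[g(y)+\nu g'']=g(\mu).$$

*Furthermore, $\mathbb E[(y-\mu)^2+\nu^2]\lesssim\sigma^2\,\mathbb P(|x-b|>\sigma)$.*

So a bad anchor causes no bias, and a good one removes most of the variance.

The entries of $\mathbf h_Q\mathbf h_Q^\top$ have degree at most two in each variable. Given anchors for the elements of $Q$, we therefore estimate $\mathbf H_Q=\mathbf h_Q(\boldsymbol\mu)\mathbf h_Q(\boldsymbol\mu)^\top$ by

$$\widehat{\mathbf H}_Q=\Big[\prod_{p\in Q}\Big(1+\nu_p\frac{\partial^2}{\partial u_p^2}\Big)\,\mathbf h_Q(\mathbf u)\mathbf h_Q(\mathbf u)^\top\Big]_{\mathbf u=\mathbf y}. \tag{7}$$

### 4.3 Choice of the anchors

Anchors come from triangulating a subset $U$ of a track with pilot centres $\tilde{\mathbf t}$. The pilot is known only up to sign. For each sign, let $W_p^\pm$ be the polyhedron of points that, seen from the centres $\pm\tilde{\mathbf t}$, satisfy $z_p\ge1/(2\kappa)$ and $|x_p-\pi_p|\le\sigma$.

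Call a set of measurements *inconsistent* if its polyhedra have empty intersection for both signs. By Helly's theorem, such a set has an inconsistent subset with at most eight elements. Fix an ordering of the subsets of the track and proceed as follows.

1. While $U$ is inconsistent, delete from it its first inconsistent subset with at most eight elements.
2. Choose the sign $+$ if $\bigcap_{p\in U}W_p^+\ne\emptyset$, and the sign $-$ otherwise. Take the point of smallest norm in the corresponding intersection.
3. For each $p$ in the track, let $b_p$ be the projection of this point, clipped to $[-2\kappa,2\kappa]$. If the depth is not positive, let $b_p=0$.

### 4.4 The procedure

The *load* of nonnegative weights $(v_Q)$ is $\max_i k^{-3}\sum_{Q\sim i}v_Q$, where $Q\sim i$ means that $Q$ contains a measurement of camera $i$.

**Input:** the data, $\sigma$, $\epsilon$ and $\kappa$.

**Step 1:** Let $L$ be the least positive integer with $2^L\ge\log_2(1/\tau)$. Independently put each track in batch $s\in\{1,\dots,L\}$ with probability $2^{-s}$, and leave it unused otherwise. Give each measurement an independent uniform label in $\{1,\dots,5\}$. Start from any centred $\tilde{\mathbf t}$ of norm $\sqrt m$, and perform Steps 2–4 on the batches $s=L,\dots,1$ in this order.

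**Step 2:** For each track of the batch and each label $f$, compute anchors $b_p^f$ from $\tilde{\mathbf t}$ and the measurements of the track labelled $f$.

**Step 3:** For each quadruple $Q$ of the batch, let $f(Q)$ be the first label absent from $Q$. Compute $\widehat{\mathbf H}_Q$ with the anchors $b_p^{f(Q)}$.

**Step 4:** Repeat the following $\lceil\log_2(1/\sigma)\rceil+1$ times, with sums over the quadruples of the batch.

- Find weights $v_Q\in[0,1]$ of load at most $4\epsilon D$ that maximize $\sum_Qv_Q(\mathbf h_Q(\mathbf x)^\top\tilde{\mathbf t})^2$. This is an LP.
- Replace $\tilde{\mathbf t}$ by a minimizer of $\mathbf t^\top\big(\sum_Q(1-v_Q)\widehat{\mathbf H}_Q\big)\mathbf t$ over centred vectors of norm $\sqrt m$. This is an eigenvector problem.

**Output:** the last value of $\tilde{\mathbf t}$, denoted by $\hat{\mathbf t}$.

The number and sizes of these subproblems are polynomial in $m$, $n$ and $\log(1/\sigma)$.

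## 5 Accuracy of estimation

Let $\mathbf H=k^{-3}\sum_Q\mathbf H_Q$. Its kernel contains $\mathbf t^*$ and the three translations. We write $\lambda_5$ for the fifth smallest eigenvalue.

**Assumption B:** $\lambda_5(\mathbf H)\ge D/\kappa$.

### 5.1 The optimal rate

**Theorem 1** *Let Assumptions A and B hold and let the outliers be $\epsilon$-sparse. Suppose that $\sigma\le c$, $\epsilon\le c$ and $D\ge C\log^2m$. There is an event $\Omega$, determined by the draw of the batches and of probability at least $1-e^{-c\sqrt D}$, such that*

$$\mathbb E\big[\mathcal L(\hat{\mathbf t},\mathbf t^*)^2\,\big|\,\Omega\big]^{1/2}\le C\sigma\Big(\epsilon+\frac1D+\frac1{\sqrt{kD}}\Big).$$

The lower bound involves a measure of how often the image axes of two cameras are nearly coplanar. Let $K$ be the average of

$$\log\Big(e+\min\big\{D,\ |\det(\mathbf t_i^*-\mathbf t_{i'}^*,\ \mathbf r_{i2},\ \mathbf r_{i'\ell})|^{-1}\big\}\Big)$$

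over all points $j$, all ordered pairs $i\ne i'$ in $I_j$, and $\ell\in\{1,2\}$. We always have $1\le K\le\log(e+D)$. For a fixed generic set of cameras, $K$ is bounded independently of the points.

**Theorem 2** *Let $\boldsymbol\theta^*$ satisfy Assumption A, with $m\ge5$ and $\sigma\le c$. Suppose that $\epsilon=0$ or $C(\log m)/D\le\epsilon\le1$. For every estimator $\check{\mathbf t}$, there are a scene $(\mathbf t,\mathbf X)$, whose cameras and points are all within $\sigma$ of those of $\boldsymbol\theta^*$, and $\epsilon$-sparse outliers, under which*

$$\mathbb P\Big\{\mathcal L(\check{\mathbf t},\mathbf t)\ge c\sigma\Big(\epsilon+\frac1D+\frac1{\sqrt{KkD}}\Big)\Big\}\ge c .$$

If $\boldsymbol\theta^*$ also satisfies Assumption B, these nearby scenes satisfy both assumptions with $2\kappa$ after normalization. Hence (1) is the minimax rate when $K$ is bounded and $\epsilon$ is in the range covered by both theorems.

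### 5.2 The fourth-root law

We now turn to the estimators of Section 3, for short tracks in general position.

**Assumption C:** $k\le\kappa$, and $|d_{Q,p}(\boldsymbol\mu)|\ge1/\kappa$ for all $Q$ and all $p\in Q$.

The second condition says that any three of the planes back-projected from a track meet transversally.

**Theorem 3** *Let Assumptions A, B and C hold and let $\sigma\le c$. In (a)–(c) there are no outliers.*

*(a) With probability at least $0.9$, some solution of (4) has loss at least $c\sigma D^{-1/4}$.*

*(b) With probability at least $1-e^{-m}$, every solution of (4) and every $L_\infty$ estimator has loss at most $C\sigma D^{-1/4}$.*

*(c) With probability at least $c$, every $L_\infty$ estimator has loss at least $c\sigma m^{-1/2}n^{-1/4}$.*

*(d) If $8/D\le\epsilon\le1$, there are $\epsilon$-sparse outliers for which, with probability at least $0.9$, every solution of (4) and every maximum consensus estimator has loss at least $c\sigma\epsilon^{1/4}$.*

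For a fixed set of cameras, the $L_\infty$ estimator thus has the exact rate $n^{-1/4}$, although it maximizes the likelihood. The optimal rate is $n^{-1/2}$. Part (d) shows that the sensitivity to outliers is not caused by the convex relaxation, since exact consensus maximization shares it.

### 5.3 Discussion on assumptions

Assumption B can be checked before any outlier has been identified. This supplies a verifiable condition of the kind requested in [4].

**Proposition 1** *Let $\widetilde{\mathbf H}=k^{-3}\sum_Q\mathbf h_Q(\mathbf x)\mathbf h_Q(\mathbf x)^\top$ be computed from the raw data. Under Assumption A and (5),*

$$|\lambda_5(\widetilde{\mathbf H})-\lambda_5(\mathbf H)|\le C(\sigma+\epsilon)D .$$

The matrix $\mathbf H$ is a weighted form of the reduced camera matrix of bundle adjustment. Indeed, with $\mathbf a_p=\mathbf a_p(\mu_p)$, the Cauchy–Binet formula gives

$$\mathbf g^\top\mathbf H\mathbf g=\sum_j\det\Big(\frac1k\sum_{p\in T_j}\mathbf a_p\mathbf a_p^\top\Big)\ \min_{\mathbf Y\in\mathbb R^3}\sum_{p\in T_j}\big(\mathbf a_p^\top(\mathbf Y-\mathbf g_{i(p)})\big)^2. \tag{8}$$

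Taking the trace shows that Assumption B implies $nk\gtrsim mD$.

*Remark 2 (Large networks)* The assumptions can hold with fixed $\kappa$ for arbitrarily large $m$ and $k$. Start from $m_0\ge3$ cameras with distinct centres, all seeing a finite set of points, such that the form (8) has a four-dimensional kernel. Replace each camera by a cluster of $m/m_0$ copies. Draw each track by choosing at random a base point and $k/m_0$ cameras from each cluster.

Splitting a track into groups with one camera per cluster can only decrease the minimum in (8). On a random such group, the base form has expectation equal to its value at the cluster means plus a positive definite form in the deviations from those means. Hence $\lambda_5(\mathbb E\mathbf H)\gtrsim nk/m$. The matrix Chernoff bound then gives Assumption B with $D=2nk/m\ge C\log m$. The conclusion survives small perturbations of all poses. If $k=m_0$ and the base is generic, Assumption C holds and $K$ is bounded.

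*Remark 3 (Other noise laws)* Uniformity is needed only to improve on $D^{-1/2}$. For independent centred errors bounded by $\sigma$ and of known variance, take $y_p=x_p$ and $\nu_p=-\operatorname{Var}(\xi_p)/2$ in (7), and run Step 4 on all the data. The same proof gives the error $C\sigma(\epsilon+D^{-1/2})$.

## 6 Relation to previous work

The model and the program (4) are those of Dalalyan and Keriven [4]. The same program is solved inside the procedure of Ke and Kanade [12]. Fast rates under bounded noise are known for triangulation with known cameras [19], for pose estimation with known points [6], and for $L_\infty$ linear regression [23]. These settings do not have the difficulty, identified by Neyman and Scott [16], of nuisance parameters that multiply with the data.

Guarantees for camera locations under adversarial outliers mostly concern exact recovery without noise. Hand, Lee and Voroninski [7] recover cameras and points jointly, for dense visibility graphs and large ambient dimension. The papers [14, 15] start from directions between pairs of cameras. These results do not give the statistical rate for noisy tracks. To our knowledge, the rate (1) and the fourth-root law are new.

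Several ingredients come from elsewhere.

- Removing the bias of a quadratic fitting criterion underlies renormalization [11] and adjusted least squares [13].
- The unbiasedness of rounding under uniform noise is the principle of dithering [20]. Reiß and Selk [17] obtain related unbiased estimators in boundary models.
- The deletion rule of Section 4.3 is a three-dimensional version of that of Sim and Hartley [21]. We analyze it with the sampling argument of Gärtner and Welzl [5]; see also [18].
- Step 4 adapts iterative hard thresholding for regression [1].
- The term $\sigma\epsilon$ in Theorem 2 uses the standard contamination argument, as in [2].

The new step is to combine anchored rounding with multilinearity. It eliminates the points with no bias at all, and keeps the information carried by the endpoints of the noise distribution.

## 7 Conclusion

We have determined the minimax rate for camera locations in the model of [4] and attained it in polynomial time under a verifiable spectral condition. Estimators that fit all points and cameras within the noise tolerance can be polynomially less accurate.

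The results have limits. The constants are not optimized, and they deteriorate for weakly connected networks such as long image sequences. The improvement over $D^{-1/2}$ uses the exact noise law and the value of $\sigma$. The upper and lower bounds may differ by a logarithmic factor for degenerate rigs, or when $0<\epsilon D<C\log m$. Adaptation to unknown $\sigma$ and the case of unknown rotations remain open.

## 8 Proofs

We write $\mathbf g_Q$ for the restriction of $\mathbf g\in\mathbb R^{3m}$ to the cameras of $Q$. A quadruple is *bad* if it contains an outlier, and *clean* otherwise. We begin with an auxiliary result.

**Lemma 2** *The quadruples of one track have load at most 3, and the bad quadruples have load at most $4\epsilon D$. If $(v_Q)$ has load at most $\Lambda$, then*

$$k^{-3}\sum v_Q\le\Lambda m,\qquad k^{-3}\sum v_Q\|\mathbf g_Q\|^2\le\Lambda\|\mathbf g\|^2 .$$

*If, in addition, the vectors $\mathbf f^Q$ and the symmetric matrices $\mathbf M^Q$ are supported on the cameras of $Q$, then*

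$$\Big\|k^{-3}\sum v_Q\mathbf f^Q\Big\|^2\le\Lambda k^{-3}\sum v_Q\|\mathbf f^Q\|^2,\qquad\Big\|k^{-3}\sum v_Q\mathbf M^Q\Big\|\le\Lambda\max_Q\|\mathbf M^Q\| .$$

*Proof* A camera meets at most $2\binom{2k-1}3\le3k^3$ quadruples of a track. Camera $i$ meets at most $o_i\binom{2k-1}3+2\binom{2k-2}2\sum_{j:i\in I_j}o^j\le4k^3\epsilon D$ bad quadruples. The next two inequalities follow by summing over cameras. The last two follow by testing against a unit vector $\mathbf g$ and using the Cauchy–Schwarz inequality. $\square$

*Proof of Proposition 1* The difference $\mathbf h_Q(\mathbf x)\mathbf h_Q(\mathbf x)^\top-\mathbf H_Q$ is $O(\sigma)$ for clean quadruples and $O(1)$ for bad ones. Apply Lemma 2 and Weyl's inequality. $\square$

### 8.1 The upper bound

*Proof of Lemma 1* Since $x$ is uniform on an interval of length $2\sigma$, the remainder $x-y$ is uniform on $[-\sigma,\sigma]$. Hence $\mathbb Ey=\mu$, which settles affine $g$. For $g(u)=(u-b)^2$ we have

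$$g(y)+\nu g''=(x-b)^2-(x-y)^2,$$

whose expectation is $(\mu-b)^2+\sigma^2/3-\sigma^2/3$.

Let $P=\mathbb P(|x-b|>\sigma)=\min\{1,|b-\mu|/(2\sigma)\}$. If $|x-b|<\sigma$, then $y=b$, $\nu=0$ and $(y-\mu)^2=4\sigma^2P^2$. In every case $|y-\mu|+|\nu|\lesssim\sigma$. The second claim follows. $\square$

**Lemma 3** *Fix a track, its data and the pilot. Suppose that, for one of the signs, some point belongs to all but $w$ of the polyhedra of the track. Then, for each $f$, the expected number of measurements $p$ not labelled $f$ with $|x_p-b_p^f|>\sigma$ is at most $32w+28$. The expectation is over the labels.*

*Proof* Let $U$ be the set labelled $f$. Write $F(U)$ for the sign and point computed in Section 4.3, and say that $F(U)$ *fits* $p$ if the point lies in $W_p^\pm$ for that sign. In this case $|x_p-b_p^f|\le\sigma$.

Each deleted subset contains one of the $w$ exceptional measurements, so at most $8w$ measurements are deleted. Among those that remain, at most four are needed to certify that the sign $+$ is infeasible, when it is. By Helly's theorem, at most three determine the point of smallest norm.

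Let $p\in U$ be none of these at most $8w+7$ measurements. The run on $U\setminus\{p\}$ makes the same deletions and returns the same sign and point. Thus $F(U\setminus\{p\})$ fits $p$.

For any $p$ in the track, the event that $F(U\setminus\{p\})$ does not fit $p$ is independent of the label of $p$. That label equals $f$ with probability $1/5$. The expected number of such $p$ outside $U$ is therefore four times the expected number inside $U$. $\square$

**Lemma 4** *Let $\mathbf H_s$ be the part of $\mathbf H$ coming from batch $s$. Suppose that $\lambda_5(\mathbf H_s)\ge2^{-s-1}D/\kappa$, that no camera sees more than $2^{1-s}D$ points of the batch, and that $\sigma\le c$ and $2^s\epsilon\le c$. Then, whatever the anchors, the result of Step 4 satisfies*

$$\mathcal L(\tilde{\mathbf t},\mathbf t^*)\lesssim2^s\Big(\frac{\|\mathbf Z\|}{D\sqrt m}+\epsilon\sigma\Big),\qquad\mathbf Z=k^{-3}\sum_{Q\ \mathrm{clean}}\widehat{\mathbf H}_Q\mathbf t^* ,$$

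*where the sum is over the batch.*

*Proof* Since $|y_p-x_p|+|\nu_p|\lesssim\sigma$, we have $\widehat{\mathbf H}_Q=\mathbf h_Q(\mathbf x)\mathbf h_Q(\mathbf x)^\top+O(\sigma)$ for every $Q$. For clean $Q$ this gives $\widehat{\mathbf H}_Q=\mathbf H_Q+O(\sigma)$.

Consider one iteration. Let $e$ and $e'$ be the losses before and after it, and set $\mathbf M=k^{-3}\sum(1-v_Q)\widehat{\mathbf H}_Q$. Lemma 2 gives $\|\mathbf M-\mathbf H_s\|\lesssim(2^{-s}\sigma+\epsilon)D$. The matrix $\mathbf M$ annihilates translations. On centred vectors, all its eigenvalues except the smallest are therefore at least $2^{-s-2}D/\kappa$. Expanding $\mathbf t^*$ in eigenvectors yields

$$e'\lesssim2^s\,\|\mathbf M\mathbf t^*\|/(D\sqrt m). \tag{9}$$

Now

$$\mathbf M\mathbf t^*=\mathbf Z-k^{-3}\sum_{\rm clean}v_Q\widehat{\mathbf H}_Q\mathbf t^*+k^{-3}\sum_{\rm bad}(1-v_Q)\widehat{\mathbf H}_Q\mathbf t^* .$$

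For clean $Q$ we have $\|\widehat{\mathbf H}_Q\mathbf t^*\|\lesssim\sigma$. By Lemma 2, the second term is $O(\sigma\epsilon D\sqrt m)$.

For the third term, let $\mathbf t^*+\mathbf g$ be the projection of $\mathbf t^*$ on the line spanned by the current iterate, so that $\|\mathbf g\|=e\sqrt m$. Put $\rho_Q=(\mathbf h_Q(\mathbf x)^\top(\mathbf t^*+\mathbf g))^2$. The indicator of the bad quadruples is feasible for the LP in Step 4. Optimality of $v$ and Lemma 2 give

$$k^{-3}\sum_{\rm bad}(1-v_Q)\rho_Q\le k^{-3}\sum_{\rm clean}v_Q\rho_Q\lesssim k^{-3}\sum v_Q(\sigma^2+\|\mathbf g_Q\|^2)\lesssim\epsilon Dm(\sigma^2+e^2).$$

Since $\|\widehat{\mathbf H}_Q\mathbf t^*\|^2\lesssim\sigma^2+\rho_Q+\|\mathbf g_Q\|^2$, another use of Lemma 2 bounds the third term by $C\epsilon D\sqrt m\,(\sigma+e)$. Thus (9) becomes

$$e'\le C2^s\Big(\frac{\|\mathbf Z\|}{D\sqrt m}+\epsilon\sigma\Big)+qe,\qquad q=C2^s\epsilon\le\tfrac12 .$$

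The initial loss is at most 1. After the prescribed number of iterations, its contribution is at most $q\sigma$. $\square$

*Proof of Theorem 1* Let $\Omega$ be the event that every batch satisfies the first two hypotheses of Lemma 4. We use the matrix Chernoff bound [22]. It states that a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose mean is at least $\lambda\mathbf I$, is at least $\lambda\mathbf I/2$ except with probability $de^{-\lambda/(8R)}$.

Each track contributes to $\mathbf H$ a matrix of norm $O(1)$. We apply the bound on the orthogonal complement of the kernel of $\mathbf H$, and the scalar Chernoff bound to the degrees. This gives $\mathbb P(\Omega^c)\le4mL\exp(-c2^{-L}D)$. Since $2^L\le2+2\log_2(1/\tau)$ and $\tau\ge\max(\epsilon,1/D)$, we obtain $\mathbb P(\Omega^c)\le e^{-c\sqrt D}$, and $2^L\epsilon$ is as small as Lemma 4 requires.

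Condition on the outliers and on a draw of the batches in $\Omega$. Fix $s$ and write $\mathbf Z=\sum_{f=1}^5\mathbf Z_f$ according to the value of $f(Q)$. Condition further on the batches already processed, on all labels, and on the measurements labelled $f$. The anchors $b_p^f$ are now fixed, and the other inliers of the batch are independent and uniform. By Lemma 1, $\mathbb E\widehat{\mathbf H}_Q=\mathbf H_Q$ for each clean $Q$ with $f(Q)=f$. Since $\mathbf H_Q\mathbf t^*=\mathbf 0$, the vector $\mathbf Z_f$ has mean zero.

A measurement belongs to $O(k^3)$ quadruples, so $\mathbf Z_f$ is $O(1)$-Lipschitz in each pair $(y_p,\nu_p)$. The Efron–Stein inequality and Lemma 1 give

$$\mathbb E\|\mathbf Z_f\|^2\lesssim\sum_p\mathbb E[(y_p-\mu_p)^2+\nu_p^2]\lesssim\sigma^2\,\mathbb EV_f. \tag{10}$$

Here $p$ ranges over the inliers of the batch not labelled $f$, and $V_f$ counts those with $|x_p-b_p^f|>\sigma$. Averaging removes the further conditioning from (10).

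Let $e_s$ be the loss after batch $s$. For $s<L$, the pilot is independent of the noise and labels of batch $s$. For the right sign, it satisfies $\|\pm\tilde{\mathbf t}-\mathbf t^*\|\le\sqrt{2m}\,e_{s+1}$. Given the pilot, an inlier $p=(i,j,\ell)$ has $\mathbf X_j^*\notin W_p^\pm$ with probability at most $C\|\pm\tilde{\mathbf t}_i-\mathbf t_i^*\|/\sigma$. There are at most $\epsilon mD$ outliers and at most $mD/k$ tracks. Lemma 3, applied with the points $\mathbf X_j^*$, therefore yields

$$\mathbb EV_f\lesssim mD\Big(\frac1k+\epsilon+\eta_{s+1}\Big),\qquad\eta_s=\frac{(\mathbb Ee_s^2)^{1/2}}\sigma .$$

This also holds for $s=L$ with $\eta_{L+1}=1$, because $V_f\le2mD$. Combining it with (10) and Lemma 4, we get

$$\eta_s\lesssim2^s\Big(\epsilon+\sqrt{\frac{1/k+\epsilon+\eta_{s+1}}D}\Big)\lesssim2^s\big(\tau+\sqrt{\tau\eta_{s+1}}\big).$$

Thus $\chi_s=\max(1,\eta_s/\tau)$ satisfies $\chi_s\le C2^s\sqrt{\chi_{s+1}}$. It follows that

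$$\chi_1\le\tau^{-2^{-L}}\prod_{s\ge1}(C2^s)^{2^{1-s}}\le32C^2. \qquad\square$$

### 8.2 The lower bound

Let $\boldsymbol\Pi$ be the projection on the orthogonal complement of $\mathbf t^*$ and the translations. It has corank four. If $\|\mathbf g\|,\|\mathbf g'\|\le\delta\sqrt m$ with $\delta\le c$, a first-order expansion gives

$$\mathcal L(\mathbf t^*+\mathbf g,\mathbf t^*+\mathbf g')=m^{-1/2}\|\boldsymbol\Pi(\mathbf g-\mathbf g')\|+O(\delta^2). \tag{11}$$

*Proof of Theorem 2* Let $\boldsymbol\zeta$ be uniform on $\{\pm1\}^m$, and set $\mathbf t^{\boldsymbol\zeta}=\mathbf t^*+\delta\mathbf G\boldsymbol\zeta$ with $\mathbf G\boldsymbol\zeta=(\zeta_i\mathbf r_{i1})_i$. We will choose laws for the points and the outliers such that

$$\mathbb E\big\|\mathbb E[\boldsymbol\zeta\mid\mathbf x]\big\|^2\le m/10. \tag{12}$$

Let us first see why this suffices. Draw $\boldsymbol\zeta'$ from the posterior, conditionally independently of $\boldsymbol\zeta$. Since $\mathbf G$ is an isometry,

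$$\mathbb E\|\boldsymbol\Pi\mathbf G(\boldsymbol\zeta-\boldsymbol\zeta')\|^2\ge2(m-4-m/10)\ge m/5 .$$

The variable inside the expectation is at most $4m$. By (11), $\mathcal L(\mathbf t^{\boldsymbol\zeta},\mathbf t^{\boldsymbol\zeta'})\ge c\delta$ with probability at least $c$. The pairs $(\mathbf x,\boldsymbol\zeta)$ and $(\mathbf x,\boldsymbol\zeta')$ have the same law. The triangle inequality then shows that every estimator has loss at least $c\delta$ with probability at least $c$.

If $f_{\pm i}$ is the density of the data given $\zeta_i=\pm1$, then

$$\mathbb E\big(\mathbb E[\zeta_i\mid\mathbf x]\big)^2=\frac12\int\frac{(f_{+i}-f_{-i})^2}{f_{+i}+f_{-i}}. \tag{13}$$

This is bounded both by the total variation distance and by $\int(\sqrt{f_{+i}}-\sqrt{f_{-i}})^2$.

*The noise terms.* Take no outliers and $\delta=c\sigma\max\{1/D,(KkD)^{-1/2}\}$. Draw the points independently, with densities $\varrho(\mathbf X)\propto(\sigma-\|\mathbf X-\mathbf X_j^*\|)_+$. The squared Hellinger distance is convex, and subadditive over independent tracks. It is therefore enough to compare the densities $f$ and $f'$ of one track when only $\zeta_i$ changes, from $-1$ to $+1$. This change decreases $\pi_p$ by $2\delta/z_p$ for $p=(i,j,1)$, and affects nothing else in the track.

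For given data, let $P$ and $P'$ be the convex sets of points in the support of $\varrho$ that fit the track within $\sigma$ under the two hypotheses. Then $f=(2\sigma)^{-2k}\int_P\varrho$, and similarly for $f'$. Define $f''$ in the same way from $P\cap P'$. We have

$$(\sqrt f-\sqrt{f'})^2\le\frac{(f-f'')^2}f+\frac{(f'-f'')^2}{f'} .$$

The two terms are symmetric, so we treat the first.

The function $\psi(\mathbf X)=z_p(\pi_p-x_p+\sigma)$ is affine and nonnegative on $P$, and $P\cap P'=P\cap\{\psi\ge2\delta\}$. Let $w=\max_P\psi$. If $w>2\delta$, the homothety of ratio $1-2\delta/w$ centred at a maximizer maps $P$ into $P\cap P'$. As $\varrho$ is concave on its support, $f''\ge(1-2\delta/w)^4f$. Also, $(f-f'')/f$ is the posterior probability that $\psi(\mathbf X)<2\delta$. Consequently,

$$\int\frac{(f-f'')^2}f\le\mathbb E\Big[\mathbf 1\{z_p(\sigma-\xi_p)<2\delta\}\,\min\Big(1,\frac{8\delta}w\Big)\Big], \tag{14}$$

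where the point $\mathbf X$ and the noise are drawn under the first hypothesis.

We bound $w$ from below on the event in (14), on which $\xi_p>0$. Let $s_1\le s_2$ be the two smallest of the $2k-1$ slacks $\sigma-|\xi_q|$, $q\ne p$, and let $q$ now denote the index attaining $s_1$. Set $U=s_1/s_2$ and $\beta=\sigma-\|\mathbf X-\mathbf X_j^*\|$. Let $\phi$ be the sine of the angle between $\mathbf a_p(\pi_p)$ and $\mathbf a_q(\pi_q)$, and let $r=c\min(s_2,\beta)$.

Two moves keep $\mathbf X$ in $P$. It can move by $Ur$ along $\mathbf a_p(\pi_p)$. It can also move by $r$ along the component of $\mathbf a_p(\pi_p)$ orthogonal to $\mathbf a_q(\pi_q)$, since this leaves $\pi_q$ unchanged. By (2),

$$w\gtrsim\min(s_2,\beta)\,\max(U,\phi). \tag{15}$$

If $q$ belongs to camera $i$, then $\phi\gtrsim1$. If $q=(i',j,\ell)$ with $i'\ne i$, then

$$\phi\gtrsim|\det(\mathbf t_i-\mathbf t_{i'},\ \mathbf r_{i2},\ \mathbf r_{i',3-\ell})| .$$

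Indeed, $\mathbf a_p$ is orthogonal to $\mathbf r_{i2}$ and $\mathbf X-\mathbf t_i$, while $\mathbf a_q$ is orthogonal to $\mathbf r_{i',3-\ell}$ and $\mathbf X-\mathbf t_{i'}$. So all three vectors in the determinant have components $O(\phi)$ along $\mathbf a_p$.

This determinant differs from its value $\Delta$ at $\mathbf t^*$ by at most $2\delta\le D^{-1/2}/2$. Treating $|\Delta|\ge D^{-1/2}$ and $|\Delta|<D^{-1/2}$ separately, we find

$$\log\frac e{\max(\phi,1/D)}\lesssim\log\big(e+\min\{D,|\Delta|^{-1}\}\big).$$

The variables $U$, $s_2$, $q$, $\mathbf X$ and $\xi_p$ are independent, and $U$ and $q$ are uniform. Direct computation gives

$$\mathbb Es_2^{-1}=\frac{2k-1}\sigma,\qquad\mathbb E\beta^{-1}=\frac4\sigma,\qquad\mathbb E\frac1{\max(U,a)}=\log\frac ea\quad(0<a\le1).$$

The event in (14) implies $\sigma-\xi_p\le C\delta$, which has probability $O(\delta/\sigma)$. Insert (15) in (14), bound the minimum by 1 when $U<1/D$, and sum over all $i$ and $j$. The left side of (12) is then at most

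$$CmD\,\frac\delta\sigma\,\min\Big\{1,\ \frac1D+\frac{Kk\delta}\sigma\Big\}.$$

For our choice of $\delta$, this is at most $m/10$.

*The outlier term.* Take $\delta=c\sigma\epsilon$ and keep the points at $\mathbf X_j^*$. The two possible laws $F_\pm$ of a measurement $(i,j,1)$ are at total variation distance at most $\epsilon'=\epsilon/8$. Hence there are laws $G_\pm$, carried by the union of their supports, such that

$$(1-\epsilon')F_++\epsilon'G_+=(1-\epsilon')F_-+\epsilon'G_- .$$

Select each such measurement independently with probability $\epsilon'$, and replace it by a draw from $G_{\zeta_i}$. The law of the data then does not depend on $\boldsymbol\zeta$.

The left side of (5) is a sum of independent variables in $[0,2]$, with mean at most $\epsilon D/4$. Thus (5) fails with probability at most $me^{-c\epsilon D}\le1/20$. When it fails, insert no outliers. The outliers are now always $\epsilon$-sparse, and the laws of the data for any two values of $\boldsymbol\zeta$ are within $1/10$ in total variation. By (13), this gives (12).

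Using whichever construction has the larger $\delta$ completes the proof. $\square$

### 8.3 The fourth-root law

Under Assumption C, the cofactors $d_{Q,p}(\mathbf u)$ keep their signs and stay bounded away from zero whenever $\|\mathbf u-\boldsymbol\mu\|_\infty\le2\sigma$.

**Lemma 5** *Let $\delta\le c$. Move each camera of a track by at most $\delta$, and prescribe values $u_p$ with $|u_p-\mu_p|\le\delta$ for three of its measurements. There is a point, with depths at least $1/(2\kappa)$, that has these three projections and satisfies $|\pi_q-\mu_q|\le C_1\delta$ on the whole track.*

*Proof* Solve the three equations $\mathbf a_p(u_p)^\top(\mathbf X-\mathbf t_{i(p)})=0$. Their matrix has a bounded inverse by Assumption C, and $\mathbf X_j^*$ satisfies them up to $O(\delta)$. Hence $\|\mathbf X-\mathbf X_j^*\|\lesssim\delta$. $\square$

Call a track of inliers *$\eta$-fragile* if at least four of its slacks $\sigma-|\xi_p|$ are at most $\eta$. This has probability $O((\eta/\sigma)^4)$. Applying Lemma 5 with $u_p=\mu_p$ to the three smallest slacks gives the following fact.

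**(F)** A track that is not $C_1\delta$-fragile can be fitted within $\sigma$ after any displacement of its cameras by at most $\delta$.

Without outliers, the solutions of (4) are, up to scale, exactly the scenes with positive depths that fit all measurements within $\sigma$. We call these scenes *consistent*.

*Proof of Theorem 3(a)* Let $\delta=c\sigma D^{-1/4}$. By Markov's inequality, with probability at least $0.9$, at most $m/10$ cameras see a $C_1\delta$-fragile track. By (F), the other $m'\ge0.9m$ cameras can be moved independently by $\delta$ within the consistent scenes. Give the coordinates of their displacement $\mathbf g$ independent values $\pm\delta/\sqrt3$. Then

$$\mathbb E\|\boldsymbol\Pi\mathbf g\|^2\ge(3m'-4)\delta^2/3\gtrsim m\delta^2 .$$

Some choice of signs attains this value, and (11) gives the claim. $\square$

*Proof of Theorem 3(b)* An $L_\infty$ estimator is consistent, so it suffices to treat consistent scenes. They form a convex cone that contains $\boldsymbol\theta^*$ and is invariant under translations. Suppose that one of them has loss greater than $\delta$. Moving along the segment to $\boldsymbol\theta^*$ and rescaling, we obtain one with centres $\mathbf t^*+\mathbf g$, where $\boldsymbol\Pi\mathbf g=\mathbf g$ and $\|\mathbf g\|=\delta\sqrt m$. Let $\mathbf u$ be its projections. Applying (3) to this scene and to $\boldsymbol\theta^*$ gives

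$$\sum_{p\in Q}d_{Q,p}(\mathbf u)\,z_p^*\,(u_p-\mu_p)=-\mathbf h_Q(\mathbf u)^\top\mathbf g\qquad\text{for all }Q. \tag{16}$$

Choose a small constant $\gamma$, and then a much smaller constant $\beta$. Round $\mathbf g$ to a point $\mathbf g'$ of the lattice $\beta\delta\mathbb Z^{3m}$. By a volume bound, at most $(C/\beta)^{3m}$ lattice points can arise. Fix one of them and put $\Delta_Q=\mathbf h_Q(\boldsymbol\mu)^\top\mathbf g'$. Call $Q$ *useful* if $|\Delta_Q|\ge\gamma(\|\mathbf g'_Q\|+\delta)$.

Assumption B gives $\sum_Q\Delta_Q^2\gtrsim mD\delta^2$. By Lemma 2, the quadruples that are not useful contribute $O(\gamma^2mD\delta^2)$. In each track choose a useful quadruple with the largest $|\Delta_Q|$, and call this value $\Delta_j$. Set $\Delta_j=0$ if there is none. Since $k\le\kappa$ and $n\le mD$,

$$\sum_j\Delta_j^2\gtrsim mD\delta^2,\qquad\sum_j\Delta_j^4\gtrsim mD\delta^4 .$$

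For useful $Q$,

$$|\mathbf h_Q(\mathbf u)^\top\mathbf g-\Delta_Q|\le C(\beta\delta+\sigma\|\mathbf g'_Q\|)\le|\Delta_Q|/2 .$$

In particular, (16) is impossible unless $\Delta_j\lesssim\sigma$ for all $j$, which we now assume. Consider the event that the chosen quadruple of track $j$ satisfies

$$\operatorname{sign}(\Delta_Qd_{Q,p})\,\xi_p>\sigma-c\Delta_j\qquad\text{for all }p\in Q .$$

On this event, $|u_p-x_p|\le\sigma$ implies $\operatorname{sign}(\Delta_Qd_{Q,p})(u_p-\mu_p)>-c\Delta_j$. For small $c$, this contradicts (16).

These events are independent over $j$ and have probabilities $(c\Delta_j/2\sigma)^4$. A union bound over the lattice shows that a consistent scene of loss greater than $\delta$ exists with probability at most

$$(C/\beta)^{3m}\exp\big(-cmD(\delta/\sigma)^4\big).$$

This is at most $e^{-m}$ for $\delta=C\sigma D^{-1/4}$. $\square$

*Proof of Theorem 3(c)* Let $\eta=c\sigma n^{-1/4}$ and $\eta'=c_1\eta$, where $c_1$ is small. Fix a quadruple $Q_j$ in each track. Call track $j$ *tight* if $\operatorname{sign}(d_{Q_j,p})\xi_p\ge\sigma-\eta'/2$ for all $p\in Q_j$. A tight track is $\eta$-fragile. The probability that one track is tight and no other is $\eta$-fragile is therefore at least

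$$n\Big(\frac{\eta'}{4\sigma}\Big)^4\Big(1-Cn\frac{\eta^4}{\sigma^4}\Big)\ge c .$$

On this event we construct a scene whose errors are all at most $\sigma-\eta'$. Keep the point of the tight track fixed. Move its cameras parallel to their image planes so that its projections become $\mu_p+\eta'\operatorname{sign}\xi_p$. These displacements are $O(\eta')$. In every other track, use Lemma 5 to give the three measurements of smallest slack the projections $\mu_p+\eta'\operatorname{sign}\xi_p$. The remaining errors are at most $\sigma-\eta+C\eta'\le\sigma-\eta'$.

Hence the projections $\mathbf u$ of any $L_\infty$ estimator satisfy $|u_p-x_p|\le\sigma-\eta'$. On the tight quadruple $Q$, this forces $\operatorname{sign}(d_{Q,p})(u_p-\mu_p)\ge\eta'/2$. By (3), $\mathbf h_Q(\mathbf u)^\top\mathbf t^*\gtrsim\eta'$. But the bounded vector $\mathbf h_Q(\mathbf u)$ is orthogonal to the estimated centres and to the translations. The loss is thus at least $c\eta'/\sqrt m$. $\square$

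*Proof of Theorem 3(d)* Let $\delta=c_2\sigma\epsilon^{1/4}$, where $c_2$ will be chosen last. Take a maximal family $J$ of tracks in which each camera occurs at most $\lfloor\epsilon D/4\rfloor$ times. Every other track contains a camera for which this bound is reached. Hence $n\le|J|+Dk|J|/\lfloor\epsilon D/4\rfloor$, and so $|J|\gtrsim\epsilon n\gtrsim\epsilon mD$.

Fix a quadruple $Q_j$ in each track of $J$. Assumption C gives $\|\mathbf h_{Q_j}(\boldsymbol\mu)\|\gtrsim1$. By drawing each $\mathbf g_i$ uniformly in the ball of radius $\delta$, we find a displacement $\mathbf g$ with $|\mathbf h_{Q_j}(\boldsymbol\mu)^\top\mathbf g|\gtrsim\delta$ for at least half of $J$. Keep only those tracks in $J$.

Let $\mathbf u$ be the projections of the scene $(\mathbf t^*+\mathbf g,\mathbf X^*)$. Then $\mathbf h_{Q_j}(\mathbf u)^\top\mathbf t^*=-\mathbf h_{Q_j}(\mathbf u)^\top\mathbf g$ has absolute value at least $c\delta$. Denote its sign by $\varsigma_j$. Replace the data of each track $j\in J$ by

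$$x_p=u_p+\sigma\varsigma_j\operatorname{sign}(d_{Q_j,p})\quad(p\in Q_j),\qquad x_p=u_p\quad(p\in T_j\setminus Q_j).$$

These outliers are deterministic and $\epsilon$-sparse, and they satisfy $|x_p-\mu_p|\le2\sigma$.

With centres $\mathbf t^*+\mathbf g$, the tracks of $J$ can be fitted within $\sigma$. By (F), so can all other tracks that are not $C_1\delta$-fragile. With probability at least $0.9$, the number of fragile tracks is at most $Cn(\delta/\sigma)^4\le Cc_2^4|J|$. Keep their true points, and multiply the scene by $2\kappa$ so that all depths are at least 1. The resulting scene has

$$\sum_p\omega_p\le Cc_2^4\,\delta|J|\qquad\text{and at most }Cc_2^4|J|\text{ rejected measurements.} \tag{17}$$

Now consider any scene with loss at most $\beta\delta$, where $\beta$ is a small constant. After a translation, its centres are $\mathbf t=\alpha(\mathbf t^*+\mathbf e)$ with $\alpha\ne0$ and $\|\mathbf e\|\le\beta\delta\sqrt m$. Each camera occurs at most $\epsilon D$ times in $J$. By Markov's inequality, at least half of the tracks $j\in J$ therefore satisfy $\max_{i\in I_j}\|\mathbf e_i\|\le C\beta\delta$.

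Take such a track and suppose that its depths are positive. Write $\bar\omega=\sum_{p\in T_j}\omega_p$ and $\bar z=\max_{p\in T_j}z_p$. For $p\in Q_j$, the choice of $x_p$ gives $\varsigma_j\operatorname{sign}(d_{Q_j,p})\,z_p(u_p-\pi_p)\le\omega_p$. By (3), $\varsigma_j\mathbf h_{Q_j}(\mathbf u)^\top\mathbf t\lesssim\bar\omega$. For small $\beta$, this yields

$$\alpha_+\,\delta\lesssim\bar\omega. \tag{18}$$

Next, $|z_p(\pi_p-\mu_p)|\le\omega_p+3\sigma z_p$. Applying (2) to three measurements gives $\|\mathbf X_j-\alpha\mathbf X_j^*\|\lesssim\bar\omega+\sigma\bar z+|\alpha|\beta\delta$. Hence $z_p\le\alpha z_p^*+C(\bar\omega+\sigma\bar z+|\alpha|\beta\delta)$, and since $\sigma$ is small,

$$\bar z\lesssim\alpha_++\bar\omega. \tag{19}$$

Together, (18) and (19) give $\bar\omega\gtrsim\delta\bar z>0$. So each of these tracks contains a rejected measurement, whether or not its depths are positive. If the scene is feasible for (4), then $\bar z\ge1$, and each of these tracks costs at least $c\delta$.

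Every scene of loss at most $\beta\delta$ thus rejects at least $|J|/2$ measurements, and has cost at least $c\delta|J|$ if it is feasible for (4). These constants do not depend on $c_2$. For small $c_2$, the scene in (17) is strictly better for both criteria. $\square$
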